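# Lifted Variational Inference Beyond Finite Rank: Polynomial Time for Analytic Attractive or Repulsive Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference is efficient for discrete and Gaussian relational models because finitely many statistics summarize a population. Most non-Gaussian potentials have infinite rank, and truncating an analytic one gives only quasi-polynomial time. We show that finite rank is unnecessary. Fix a pairwise hybrid model with bounded continuous atoms and a real-analytic log-potential that is attractive, or is repulsive, up to a term of finite rank. With arbitrary separate observations on each of $n$ individuals, we sample the posterior within total variation $\varepsilon$ and estimate the partition function within relative error $\varepsilon$, in time polynomial in $n$ and $1/\varepsilon$. The interaction may have any fixed strength, and the degree of the polynomial depends on the model. For purely attractive models we also compute a polynomial-size mixture of products within $\varepsilon$ of the posterior. Under the randomized Exponential Time Hypothesis, the sign condition cannot be dropped, and analyticity cannot be weakened to $C^\infty$.

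## 1 Introduction

Sensor networks, robot teams and markets consist of many similar individuals with discrete and continuous attributes. A relational model describes such a population by a few shared potentials. Lifted inference aims to answer queries in time polynomial in the size of the population [1].

This aim has been met for discrete attributes, using histograms [2], and for Gaussian potentials [3]. In both cases the log-potential has finite rank. Choi and Amir [4] proposed to reach non-Gaussian hybrid models through de Finetti's theorem. They replace a potential by a mixture of iid terms, a form that survives individual observations. Their analysis leaves open how many components are needed and whether they can be found efficiently.

There is an obstacle. For every pair potential of infinite rank, a mixture that approximates the joint potential everywhere within a factor of two has superpolynomial size (Section 8). We avoid this obstacle by choosing the mixture *after* seeing the observations.

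Our results concern a fixed pairwise model with bounded continuous atoms and an analytic log-potential.

- If the model is attractive or repulsive up to finite rank, then approximate sampling and counting take polynomial time, under arbitrary individual observations.
- The attractive models are exactly those whose joint potential has a de Finetti form at every population size. For these, polynomially many product components approximate the posterior in total variation, and they can be found in polynomial time. Student-$t$, pseudo-Huber, Geman–McClure and Welsch potentials are examples, in any fixed dimension.
- Under the randomized Exponential Time Hypothesis, polynomial-time approximate counting fails for some $C^\infty$ attractive model, and for some analytic model without the sign condition.

The main idea is that analyticity makes finitely many statistics control the *fluctuations* of all the others, although they do not determine their values. This permits a coarse-to-fine search with a constant branching factor and $O(\log n)$ levels.

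We define **pairwise hybrid models** (Section 2) and their variational form (Section 3). The algorithms (Sections 4–6) rest on **fluctuation lemmas**, which lead to the main result, Theorem 9 (Section 7). We then prove the limits (Section 8) and discuss earlier work (Section 9).

## 2 Pairwise Relational Hybrid Models (RHMs)

The **state** of an individual lies in a finite disjoint union $\Omega$ of closed cubes, possibly of dimension zero. The cube records the individual's population and discrete atoms. The position in the cube records its continuous atoms. Strictly positive parfactors on pairs of individuals give the posterior

$$P(dx)=\frac1Z\exp\Big(\sum_{i<j}W(x_i,x_j)\Big)\prod_{i=1}^n\nu_i(dx_i). \tag{1}$$

The symmetric **log-potential** $W$ is fixed, and is not divided by $n$. It is **analytic** if it extends analytically to a neighborhood of each product of two cubes.

The probability measures $\nu_i$ are the input. Each combines a prior with an **observation** of one individual, such as an exact value, a set of values or a noisy measurement.

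For any $N$, cut the cubes into cells of side $1/N$. We assume that time polynomial in $N$ and the input size suffices to evaluate $W$ and the log-masses of cells within $1/N$, and to sample $\nu_i$ conditioned on a cell. Throughout, $n\ge2$ and $0<\varepsilon<1/2$. The letter $C$ denotes constants that depend only on $W$.

Fix a rational point $o\in\Omega$ and put

$$K(x,y)=W(x,y)-W(x,o)-W(o,y)+W(o,o).$$

**Definition** (Indices). The **attractive index** $p$ and the **repulsive index** $m$ are the suprema of the numbers of positive and of negative eigenvalues of the finite matrices $[K(y_a,y_b)]$. The **rank** is $p+m$. The model is **attractive** if $m=0$ and **repulsive** if $p=0$.

For example, let $W=-\rho(\|x-y\|^2)$, where $\rho(t)$ is a positive multiple of

$$\log(1+t),\qquad \sqrt{1+t}-1,\qquad \frac{t}{1+t},\qquad\text{or}\qquad 1-e^{-t}.$$

These are the four potentials named above. Each $\rho$ is a positive mixture of the functions $1-e^{-ut}$. Gaussian kernels are strictly positive definite, so $m=0$ and $p=\infty$. Changing the sign of $W$ gives repulsive models.

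Adding discrete or conditional Gaussian pair potentials of any sign keeps a finite index finite. An infinite-rank potential acting only *between* two populations has $p=m=\infty$, and our algorithms do not cover it.

## 3 Background: Variational Forms

The following lemma collects standard facts about kernels.

**Lemma 1** (Features). *Let $W$ be analytic with $\min(p,m)<\infty$. Then*

$$K(x,y)=\langle f(x),f(y)\rangle-\langle g(x),g(y)\rangle$$

*for maps $f,g:\Omega\to\ell^2$ that extend holomorphically near each cube. If $m<\infty$, we can take $g$ with values in $\mathbb R^m$. If $p<\infty$, we can take $f$ with values in $\mathbb R^p$ and $|g_j(x)|\le Cj^{-4}$.*

*Proof.* Let $m<\infty$. Choose signed measures $\mu_1,\dots,\mu_m$ on finitely many rational points with $K(\mu_a,\mu_b)=-\delta_{ab}$. Set $g_a=K(\cdot,\mu_a)$ and $K_+=K+\sum_a g_a\otimes g_a$.

For a finitely supported $\mu$, the measure $\mu'=\mu+\sum_ag_a(\mu)\mu_a$ is $K$-orthogonal to every $\mu_a$. By the maximality of $m$, we have $K_+(\mu,\mu)=K(\mu',\mu')\ge0$.

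Let $f$ be the feature map of $K_+$. At interior points it is smooth [5, Section 4.3], and Cauchy's estimates give

$$\|\partial^\alpha f(x)\|^2=\partial_x^\alpha\partial_y^\alpha K_+(x,x)\le (C^{|\alpha|+1}\alpha!)^2.$$

Its Taylor series therefore converge with a uniform radius, which gives the extension.

If $p<\infty$, apply this construction to $-K$. The Chebyshev coefficients of $g$ decay geometrically in the degree. Orthonormalizing them in order of degree gives $|g_j(x)|\le C\exp(-j^{1/d}/C)$, where $d\ge1$ bounds the dimensions of the cubes. □

**Normal form.** Round the arguments of $W$ to a grid of mesh $\varepsilon/(Cn^2)$. This changes the exponent in (1) by at most $\varepsilon$. Given their cells, the individuals are now independent. We may thus assume that all $\nu_i$ are supported on a set $\Gamma$ of size $\mathrm{poly}(n/\varepsilon)$.

The exponent differs from $\frac12\sum_{i,j}K(x_i,x_j)$ by $\sum_iu_n(x_i)$, where

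$$u_n(x)=(n-1)\big(W(x,o)-\tfrac12W(o,o)\big)-\tfrac12K(x,x).$$

Absorb $e^{u_n}$ into each $\nu_i$, which changes $Z$ by a computable factor. With $\nu=\prod_i\nu_i$,

$$P(x)=\frac1Z\,e^{\|S\|^2/2-\|U\|^2/2}\,\nu(x),\qquad S=\sum_if(x_i),\quad U=\sum_ig(x_i).$$

**Components.** For a latent vector $\theta$, define

$$P_\theta(x)=e^{\langle\theta,S\rangle-\|U\|^2/2-G(\theta)}\nu(x),\qquad \Phi(\theta)=G(\theta)-\tfrac12\|\theta\|^2,$$

where $G(\theta)$ normalizes $P_\theta$. Write $E_\theta$ for its expectation. Completing the square and then summing over $x$ gives

$$P(x)=\frac{e^{\Phi(\theta)}}Z\,e^{\|S-\theta\|^2/2}P_\theta(x),\qquad \Phi(\theta)\le\log Z. \tag{2}$$

**De Finetti form.** If $m=0$, then $e^{\|S\|^2/2}=E\prod_ie^{\gamma(x_i)}$ for a centered Gaussian process $\gamma$ with covariance $K$. This is the Hubbard–Stratonovich identity. It makes the joint potential a nonnegative mixture of iid terms $\prod_i\psi(x_i)$.

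Conversely, by Cauchy–Schwarz, such a mixture is midpoint log-convex in the histogram of $x$. If one exists for every $n$, taking second differences gives $K\succeq0$. So the attractive models are exactly those with a de Finetti form at every size.

## 4 Algorithms: Lifting After Observation

**Definition** (Centers). A finite set $\Theta$ is a set of **$(R,\varepsilon)$-centers** if $P(\operatorname{dist}(S,\Theta)>R)\le\varepsilon$.

The algorithm finds polynomially many centers with $R^2=O(\log(n/\varepsilon))$. It then corrects the mixture of their components by rejection.

---

**Input**: measures $\nu_1,\dots,\nu_n$ and an accuracy $\varepsilon$
**Output**: an approximate sample from $P$

1. Compute a set $\Theta$ of $(R,\varepsilon)$-centers (Section 5).
2. Draw $\theta\in\Theta$ with probability proportional to $e^{\Phi(\theta)}$, and draw $x\sim P_\theta$ (Section 6).
3. Put $r(x)=\sum_{\theta'\in\Theta}e^{-\|S(x)-\theta'\|^2/2}$. Return $x$ with probability $\min\{1,e^{-R^2/2}/r(x)\}$. Otherwise go to Step 2.

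**Algorithm Lifted-Sample.**

---

## 5 Variational Learning: Finding the Centers

If $p<\infty$, take $R=\sqrt p$ and let $\Theta$ consist of the points of $\mathbb Z^p$ with norm at most $n\sup\|f\|+\sqrt p$.

Now let $m<\infty$. Use the orthonormal basis obtained by Gram–Schmidt from the values of $f$ at the rational points. Lemma 2 will supply a constant $H$. Call the first $H$ coordinates of a vector its **head** and the rest its **tail**. Let $\mathcal N$ be a finite $\frac14$-net of the unit ball of $\mathbb R^H$.

---

**Input**: a final radius $R_*=C\sqrt{\log(n/\varepsilon)}\ge1$
**Output**: a set of $(R_*,\varepsilon)$-centers

1. Set $T=\lceil\log_2(1+n\sup\|f\|)\rceil$, $R=2^TR_*$ and $\Theta=\{0\}$.
2. Repeat the following $T$ times.
   - For each $\theta\in\Theta$, compute $E_\theta S$ within $1/8$.
   - Replace each $\theta$ by the vectors $\big(\theta_{\le H}+Ru,\ (E_\theta S)_{>H}\big)$ for $u\in\mathcal N$.
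   - Halve $R$.
3. Return $\Theta$.

**Algorithm Find-Centers.** It branches on the head and updates the tail by one mean-field step.

---

All these vectors lie in the span of $f(\Gamma)$ and the first $H$ basis vectors. Their coordinates are computed from a Gram matrix of polynomial size.

## 6 Lifted Inference with the Components

### 6.1 Inference in One Component

If $m<\infty$, round $g$ to a grid of spacing $\eta$, which changes $\|U\|^2$ by $O(n^2\eta)$. The partial sums of $U$ then take at most $(Cn/\eta)^m$ values. Dynamic programming over these sums gives $G(\theta)$, $E_\theta S$ and samples from $P_\theta$, to any inverse-polynomial accuracy.

If $p<\infty$, we use single-site Gibbs sampling, which Lemma 7 analyzes.

### 6.2 Combining the Components

Let $A=\sum_{\theta\in\Theta}e^{\Phi(\theta)}$. By (2), we have $A\le|\Theta|Z$, and Step 2 of Lifted-Sample has law $(Z/A)\,r(x)P(x)$. One trial therefore returns $x$ with probability

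$$\frac ZA\,e^{-R^2/2}\min\{1,\ r(x)e^{R^2/2}\}\,P(x). \tag{3}$$

The minimum equals one whenever $\operatorname{dist}(S,\Theta)\le R$. So the output is within total variation $\varepsilon$ of $P$. The acceptance probability $\alpha$ satisfies

$$(1-\varepsilon)Z\le\alpha Ae^{R^2/2}\le Z,\qquad \alpha\ge\frac{e^{-R^2/2}}{2|\Theta|}. \tag{4}$$

Estimating $\alpha$ by repeated trials thus estimates $Z$.

### 6.3 An Explicit Mixture

Let $m=0$, so that each $P_\theta$ is a product distribution. Draw $x^1,\dots,x^k$ independently from $P$. Set $\theta_l=S(x^l)+\gamma_l$, where the $\gamma_l$ are independent standard Gaussian vectors in the finite-dimensional space of Section 5. Return

$$\hat P=\frac1k\sum_{l=1}^kP_{\theta_l}.$$

## 7 Fluctuation Lemmas

Both cases use the classical device of two replicas. Draw $x,x'$ independently from $P_\theta$, and condition on the unordered pairs $\{x_i,x_i'\}=\{y_i,y_i'\}$. Put

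$$t_i=f(y_i)-f(y_i'),\qquad b_i=g(y_i)-g(y_i').$$

Let the sign $\sigma_i$ record which replica receives $y_i$, using a fair coin if $y_i=y_i'$. The sums $S+S'$ and $U+U'$ are fixed by the conditioning. Hence

$$S-S'=\sum_i\sigma_it_i,\qquad \Pr(\sigma)\propto e^{-\|V\|^2/4},\qquad V=\sum_i\sigma_ib_i. \tag{5}$$

The law of the signs involves neither $\theta$ nor the weights $\nu_i$.

### 7.1 Finite Repulsive Index

**Definition** (Moves). A **move** is a pair $(t,b)\in\ell^2\times\mathbb R^m$ that equals $(f(y)-f(y'),\,g(y)-g(y'))$ for some $y,y'\in\Omega$, or equals $(0,e_a)$ for some $a\le m$. A vector $z$ is a **circuit** if

$$(z,0)=w_0-\sum_{a=1}^mc_aw_a$$

for real $c_a$ and moves $w_0,\dots,w_m$, where the second parts of $w_1,\dots,w_m$ form a basis of $\mathbb R^m$.

When $m=0$, the circuits are simply the differences $f(y)-f(y')$.

**Lemma 2** (The Head Dominates the Tail). *There are integers $1\le s\le H$ such that every circuit satisfies*

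$$\|z_{>H}\|\le\frac1{16(m+1)}\cdot\frac1s\sum_{j\le s}|z_j|.$$

*Proof.* Write $w_a=(t_a,b_a)$. By Cramer's rule, $z$ is a scalar multiple of

$$\zeta=\sum_{a=0}^m(-1)^a\det(b_0,\dots,\widehat{b_a},\dots,b_m)\,t_a .$$

So it suffices to treat $\zeta$. As a function of the points defining the moves, $\zeta$ is holomorphic near a finite union $\Pi$ of cubes.

On a small compact complex neighborhood of $\Pi$, the image of $\zeta$ is compact in $\ell^2$. Its tails therefore tend to zero uniformly. Hence there is a nondecreasing positive sequence $d_j\to\infty$ such that $\tilde\zeta=(d_j\zeta_j)_j$ is bounded there. For each real $v\in\ell^2$, the function $\sum_jv_j\tilde\zeta_j$ is a uniform limit of holomorphic functions, and so is holomorphic.

Fix $\omega_0\in\Pi$. The ring of holomorphic germs at $\omega_0$ is Noetherian. The ideal generated by all these functions is therefore generated by finitely many of them, given by $v_1,\dots,v_q$. It follows that the sets

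$$B_N=\Big\{v:\ |\langle v,\tilde\zeta(\omega)\rangle|\le N\sum_{a\le q}|\langle v_a,\tilde\zeta(\omega)\rangle|\ \text{ for all }\omega\in\Pi\text{ with }\|\omega-\omega_0\|\le\tfrac1N\Big\}$$

cover $\ell^2$. They are closed, convex and symmetric. By Baire's theorem, one of them contains a ball about zero. Thus $\|\tilde\zeta\|$ is at most a constant times $\sum_a|\langle v_a,\tilde\zeta\rangle|$ near $\omega_0$.

By compactness and rescaling, some finite family $(v_a)$ satisfies $\|\tilde\zeta\|\le\sum_a|\langle v_a,\tilde\zeta\rangle|$ on all of $\Pi$. Choose $s$ with $\sum_a\|(v_a)_{>s}\|\le\frac12$. Absorbing these tails on the left gives

$$\|\tilde\zeta\|\le C\sum_{j\le s}|\zeta_j|.$$

Finally, $\|\zeta_{>H}\|\le\|\tilde\zeta\|/d_{H+1}$, so any large $H$ works. □

**Lemma 3** (Mass Near the Mean). *Let $Y_1,\dots,Y_n\in\mathbb R^m$ be independent with $\|Y_i\|\le L$, and let $Y=\sum_iY_i$. Then $\Pr(\|Y-EY\|\le c)\ge n^{-c}$, where $c$ depends only on $m$ and $L$.*

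*Proof.* Assume $m\ge1$. The sum lies in one of $J=O(n^m)$ disjoint unit cubes. Call a cube heavy if its probability is at least $1/(2nJ)$. Conditioning on the heavy cubes moves the mean by at most $L$. By Carathéodory's theorem, there are heavy cubes $Q_0,\dots,Q_m$ and convex weights $\lambda_a$ with

$$\Big\|\sum_a\lambda_ay_a-EY\Big\|\le L+\sqrt m\qquad\text{whenever }y_a\in Q_a.$$

Take independent copies $(Y_i^a)_i$ of the sequence, for $a=0,\dots,m$. With probability at least $(2nJ)^{-m-1}$, the sum of copy $a$ lies in $Q_a$ for every $a$.

On this event, start from the weights $\lambda_{ia}=\lambda_a$ and round them while preserving $\sum_{i,a}\lambda_{ia}Y_i^a$. Pad with zeros so that $n$ is a power of two. We maintain at most $m$ dyadic intervals of indices, each with a common fractional weight vector, starting from the whole index set.

In each round, halve these intervals. Then choose a vertex of the polytope of weights that are constant on each half and preserve the sum. There are only $m$ equations besides the simplex constraints, so at most $m$ halves remain fractional.

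After $\log_2n$ rounds, at most $m$ single indices are fractional. Rounding them costs at most $2mL$. We obtain an assignment $\pi$ of indices to copies with

$$\Big\|\sum_iY_i^{\pi(i)}-EY\Big\|\le(2m+1)L+\sqrt m.$$

Each round has at most $(m+2)^{2m}$ combinatorial outcomes. So $\pi$ belongs to a family of polynomial size that is fixed in advance. For each fixed $\pi$, the sum $\sum_iY_i^{\pi(i)}$ has the law of $Y$. A union bound finishes the proof. □

**Lemma 4** (Comparison of Fluctuations). *For every $\theta$ and every $R>0$,*

$$E_\theta\, e^{16R\|(S-E_\theta S)_{>H}\|}\le n^C\max_{j\le s}\,e^{G(\theta+Re_j)+G(\theta-Re_j)-2G(\theta)}.$$

*Proof.* By Jensen's inequality, we may replace $E_\theta S$ by the replica $S'$. Condition as in (5), and let $E_\sigma$ average over uniform signs.

*Step 1: a lower bound for the head.* For $j\le s$, let $a_j\in\mathbb R^m$ minimize

$$e^{\|a\|^2}\prod_i\cosh(Rt_{ij}-a\cdot b_i),$$

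and let $F_j$ be the minimum. Stationarity says that $V$ has mean $2a_j$ under the product law with fields $Rt_{ij}-a_j\cdot b_i$. We also have

$$-\tfrac14\|V\|^2=\|a_j\|^2-a_j\cdot V-\tfrac14\|V-2a_j\|^2.$$

Applying Lemma 3 to that product law gives

$$E_\sigma\, e^{R\sum_i\sigma_it_{ij}-\|V\|^2/4}\ge n^{-C}F_j. \tag{6}$$

*Step 2: a linear predictor for the tail.* Define the seminorm

$$N(t,b)=\frac1s\sum_{j\le s}|Rt_j-a_j\cdot b|.$$

Let $\mathcal L$ consist of the $n$ moves $(t_i,b_i)$ and the $m$ moves $(0,e_a)$. We claim that some linear map $B$ satisfies

$$\|16R\,t_{>H}-Bb\|\le N(t,b)\qquad\text{for all }(t,b)\in\mathcal L. \tag{7}$$

For $\tau>0$, choose $w_1,\dots,w_m\in\mathcal L$ to maximize the absolute determinant of their second parts, divided by $\prod_a(N(w_a)+\tau)$. This determinant is nonzero. Define $B$ so that the left side of (7) vanishes on $w_1,\dots,w_m$.

For $w=(t,b)\in\mathcal L$, write $w-\sum_ac_aw_a=(z,0)$. Maximality and Cramer's rule give $|c_a|N(w_a)\le N(w)+\tau$. By Lemma 2,

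$$\|16R\,t_{>H}-Bb\|=16R\|z_{>H}\|\le\frac{N(z,0)}{m+1}\le N(w)+\tau.$$

Since $\mathcal L$ is finite, one choice of $w_1,\dots,w_m$ occurs along a sequence $\tau\to0$. This proves (7). Applied to the moves $(0,e_a)$, it also gives $\|B\|^2\le\frac1s\sum_j\|a_j\|^2$.

*Step 3: an upper bound for the tail.* Convexity of $u\mapsto\cosh\sqrt u$ gives

$$\tfrac12\big(\cosh\|u+v\|+\cosh\|u-v\|\big)\le\cosh\|u\|\cosh\|v\|.$$

By induction, $E_\sigma e^{\|\sum_i\sigma_iv_i\|}\le2\prod_i\cosh\|v_i\|$, as in [6]. Take $v_i=16R(t_i)_{>H}-Bb_i$, and use $\|B\|\|V\|-\|V\|^2/4\le\|B\|^2$. Then

$$E_\sigma\, e^{16R\|\sum_i\sigma_i(t_i)_{>H}\|-\|V\|^2/4}\le2e^{\|B\|^2}\prod_i\cosh N(t_i,b_i)\le2\prod_{j\le s}F_j^{1/s}\le\frac2s\sum_{j\le s}F_j .$$

The middle inequality uses the convexity of $\log\cosh$.

Combine this with (6), divide by $E_\sigma e^{-\|V\|^2/4}$, and average over the unordered pairs. The lemma follows because

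$$Ee^{R(S_j-S_j')}=e^{G(\theta+Re_j)+G(\theta-Re_j)-2G(\theta)}.\qquad\square$$

**Lemma 5** (Correctness of the Search). *Find-Centers visits at most $n^C$ vectors and returns a set of $(R_*,\varepsilon)$-centers.*

*Proof.* It visits at most $(T+1)|\mathcal N|^T\le n^C$ vectors, regardless of $R_*$. For a vector $\theta$ visited at radius $R$, define the event

$$\mathcal E=\big\{\|S-\theta\|\le R,\ \ \|(S-E_\theta S)_{>H}\|>R/4\big\}.$$

If $\Phi(\theta)\le\log Z-R^2$, then (2) gives $P(\mathcal E)\le e^{-R^2/2}$.

Otherwise, since $\Phi\le\log Z$ everywhere,

$$G(\theta+Re_j)+G(\theta-Re_j)-2G(\theta)=\Phi(\theta+Re_j)+\Phi(\theta-Re_j)-2\Phi(\theta)+R^2\le3R^2.$$

Lemma 4 and Markov's inequality give $P_\theta(\mathcal E)\le n^Ce^{3R^2-4R^2}$. By (2), $P(\mathcal E)\le n^Ce^{-R^2/2}$.

For a large enough constant in $R_*$, the union of all these events has probability at most $\varepsilon$. Take a configuration outside the union. Initially its $S$ is within $R$ of the center $0$. If $S$ is within $R$ of $\theta$, some child of $\theta$ has head error at most $R/4$ and tail error at most $3R/8$. That child is within $R/2$ of $S$, and induction completes the proof. □

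### 7.2 Finite Attractive Index

**Lemma 6** (Repulsive Signs). *Let $b_1,\dots,b_n\in\ell^2$ satisfy $|b_{ij}|\le Lj^{-4}$. Let $\sigma\in\{\pm1\}^n$ have law proportional to $e^{-\|\sum_i\sigma_ib_i\|^2/2}$. Then $E(v\cdot\sigma)^2\le c\|v\|^2$ for all $v$, where $c$ depends only on $L$.*

*Proof.* All constants in this proof depend only on $L$. By truncation and a limit, we may assume finitely many coordinates. Put

$$\Sigma=\sum_ib_ib_i^{\mathsf T},\qquad D=\det(I+\Sigma)^{-1/2},\qquad \|\gamma\|_*=\max_j|\gamma_j|/j.$$

Let $\gamma$ be standard Gaussian, and let $\xi$ be centered Gaussian with covariance $(I+\Sigma)^{-1}$. For $\|v\|\le1$, define

$$\mathcal Z(v)=E_\sigma e^{v\cdot\sigma-\|\sum_i\sigma_ib_i\|^2/2}=E_\gamma\prod_i\cosh(v_i+\mathrm i\,\gamma\cdot b_i).$$

We show that $\mathcal Z(v)=O(D)$ and $\mathcal Z(0)=\Omega(D)$. Then $E\cosh(v\cdot\sigma)=O(1)$, which proves the lemma.

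*Upper bound.* We have $|\cosh(a+\mathrm it)|^2=\cos^2t+\sinh^2a$. Also $|\cos t|\le e^{-t^2/2}$ for $|t|\le\pi/2+0.1$. Hence, for every integer $k$,

$$|\cosh(a+\mathrm it)|\le e^{12a^2-(t-k\pi)^2/2}\qquad\text{if }|a|\le1,\ \ |t-k\pi|\le\pi/2+0.1. \tag{8}$$

For each integer $r\ge0$, partition the shell $r\le\|\gamma\|_*<r+1$ into cells on which every $\gamma\cdot b_i$ varies by at most $0.1$. The coordinates beyond $J$ contribute at most $(r+1)L/J^2$ to this variation. It therefore suffices to cut the first $O(\sqrt{r+1})$ coordinates into intervals of length $1/(40L)$. This gives $\exp O(\sqrt{r+1}\log(r+2))$ cells.

On each cell, (8) applies with fixed integers $k_i$. Let $\gamma^*$ minimize $\|\gamma\|^2+\sum_i(\gamma\cdot b_i-k_i\pi)^2$ over the whole space. The minimum is at least $\|\gamma^*\|^2$. Completing the square bounds the integral of the modulus over the cell by

$$e^{12}D\,e^{-\|\gamma^*\|^2/2}\Pr(\|\gamma^*+\xi\|_*\ge r)=O(De^{-r^2/8}).$$

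For the last step, either $\|\gamma^*\|\ge r/2$, or the event forces $\|\xi\|_*\ge r/2$. Each $\xi_j$ has variance at most one.

Summing over cells and shells, the region $\|\gamma\|_*\ge r$ contributes at most $\eta(r)D$ in modulus. Here $\eta$ depends only on $L$, is finite, and tends to zero. In particular, $\mathcal Z(v)\le\eta(0)D$.

*A fourth-moment bound.* Put $A=\operatorname{diag}(1/j)$ and $u_i=A^{-1}b_i$, so that $\|u_i\|^2\le2L^2$. Let $M=(A^{-2}+\sum_iu_iu_i^{\mathsf T})^{-1}$. The variance of $\xi\cdot b_i$ is $u_i^{\mathsf T}Mu_i$. Hence

$$E\sum_i(\xi\cdot b_i)^4\le6L^2\sum_i\|Mu_i\|^2\le6L^2\operatorname{tr}M\le6L^2\operatorname{tr}A^2\le12L^2. \tag{9}$$

*Lower bound for small vectors.* Fix $r$, depending only on $L$, such that $\Pr(\|\xi\|_*\ge r)\le\frac14$ and $\eta(r)\le\frac14e^{-48L^2}$. Suppose that $|\gamma\cdot b_i|\le1$ for all $i$ whenever $\|\gamma\|_*<r$.

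We have $\cos t\ge e^{-t^2/2-t^4}$ for $|t|\le1$. By (9) and Markov's inequality,

$$\mathcal Z(0)\ge D\,E\Big[\mathbf 1_{\|\xi\|_*<r}\,e^{-\sum_i(\xi\cdot b_i)^4}\Big]-\eta(r)D\ge\tfrac14e^{-48L^2}D. \tag{10}$$

*Lower bound in general.* Multiply the first $J$ coordinates of every $b_i$ by $\sqrt\beta$, where $0<\beta\le1$. Write $\mathcal Z_\beta$ and $D_\beta$ for the resulting values of $\mathcal Z(0)$ and $D$. For suitable constants $J$ and $\kappa$, the hypothesis of (10) holds at $\beta=\kappa$.

The Gram matrix of the scaled vectors is $G_0+\beta G_1$, with $G_0,G_1\succeq0$ and $\operatorname{rank}G_1\le J$. Therefore $D_1\le D_\kappa$ and $D_{\kappa/2}\le2^{J/2}D_\kappa$. The upper bound and (10) now give $\mathcal Z_{\kappa/2}\le c'\mathcal Z_\kappa$ for a constant $c'\ge1$. Since $\log\mathcal Z_\beta$ is convex in $\beta$,

$$\mathcal Z_1\ge (c')^{-2/\kappa}\mathcal Z_\kappa=\Omega(D_1).\qquad\square$$

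**Lemma 7** (Mixing in a Component). *If $p<\infty$, single-site Gibbs sampling for $P_\theta$ has spectral gap at least $n^{-C}$, uniformly in $\theta$ and the $\nu_i$. Samples from $P_\theta$ and the value $G(\theta)$ can be obtained to inverse-polynomial accuracy in randomized polynomial time.*

*Proof.* Apply Lemma 6 to the law (5), with vectors $b_i/\sqrt2$. For any functions $\varphi_i$,

$$\operatorname{Var}\sum_i\varphi_i(x_i)=\tfrac12E\Big(\sum_i\big(\varphi_i(x_i)-\varphi_i(x_i')\big)\Big)^2\le C\sum_i\operatorname{Var}\varphi_i(x_i).$$

This also holds after fixing any set of coordinates, since the $\nu_i$ may be point masses.

We now follow the spectral independence argument [7; 8]. For a function $F$, take $\varphi_i=E[F\mid x_i]$. Cauchy–Schwarz gives $\sum_i\operatorname{Var}E[F\mid x_i]\le C\operatorname{Var}F$. When $k$ coordinates are free, revealing a random one thus retains, in expectation, at least a fraction $1-C/k$ of the variance.

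Reveal coordinates until at most $\lceil2C\rceil$ remain free. An inverse-polynomial fraction of the variance is retained. The conditional law of the remaining coordinates is within a constant factor of a product law. The Efron–Stein inequality then gives

$$\operatorname{Var}F\le n^{C}\sum_iE\operatorname{Var}(F\mid x_{-i}),$$

which is the claimed gap.

Start the chain from the product law proportional to $e^{\langle\theta,S\rangle}\nu$. Its density relative to $P_\theta$ is at most $e^{Cn^2}$, so polynomially many steps suffice.

To estimate $G(\theta)$, replace $g$ by $\sqrt\beta g$ and increase $\beta$ from $0$ to $1$ in steps of $n^{-2}$. The gap bound holds throughout. Successive ratios of normalizers are expectations of functions bounded between positive constants, so sampling estimates them. □

### 7.3 Our Result: Polynomial-Time Lifted Inference

The next proof is a soft-covering argument in the style of [9].

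**Lemma 8** (Error of the Mixture). *If $m=0$, the mixture of Section 6.3 satisfies $E\,d_{TV}(P,\hat P)\le4\varepsilon$ for some $k\le(n/\varepsilon)^C$.*

*Proof.* Let $x\sim P$ and $\theta=S+\gamma$. Given $\theta$, the law of $x$ is $P_\theta$. Let $\pi$ be the density of $\theta$, and let $\phi$ be the standard Gaussian density. Then

$$\Lambda:=\frac{P_\theta(x)}{P(x)}=\frac{\phi(\theta-S)}{\pi(\theta)}.$$

Take the centers $\Theta$ of Lemma 5, with $R=R_*$ and $e^{-R^2/2}\le\varepsilon$. Put $q(\theta)=|\Theta|^{-1}\sum_{\theta_0\in\Theta}\phi(\theta-\theta_0)$. By Markov's inequality, $q(\theta)/\pi(\theta)\le1/\varepsilon$ except with probability $\varepsilon$.

For the center $\theta_0$ nearest to $S$,

$$\frac{\phi(\theta-S)}{q(\theta)}\le|\Theta|\,e^{\|S-\theta_0\|^2/2+\langle\gamma,S-\theta_0\rangle}\le|\Theta|\,e^{3R^2/2},$$

except with probability $2\varepsilon$. Thus $\Pr(\Lambda>\tau)\le3\varepsilon$ for $\tau=|\Theta|e^{3R^2/2}/\varepsilon$.

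For fixed $x$, the ratio $\hat P(x)/P(x)$ is an average of $k$ independent variables of mean one. Split each variable according to whether it exceeds $\tau$. Bound the small parts by their variance and the large parts by their mean. Averaging over $x$ gives

$$E\,d_{TV}(P,\hat P)\le\tfrac12\sqrt{\tau/k}+\Pr(\Lambda>\tau).$$

Take $k=\lceil\tau/\varepsilon^2\rceil$. □

**Theorem 9** (Lifted Inference Beyond Finite Rank). *Fix an analytic pairwise RHM as in Section 2, with finite attractive index or finite repulsive index. There are randomized algorithms that, given any $\nu_1,\dots,\nu_n$ and $\varepsilon$, run in time polynomial in $n$, $1/\varepsilon$ and the input size, and do the following.*

1. *Sample from a law within total variation $\varepsilon$ of the posterior (1).*
2. *Estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.*
3. *If the model is attractive, output $k\le(n/\varepsilon)^C$ positive step functions $\psi_1,\dots,\psi_k$ such that, with probability at least $3/4$,*

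$$d_{TV}\Big(P,\ \frac1k\sum_{l=1}^k\prod_{i=1}^n\frac{\psi_l(x_i)\,\nu_i(dx_i)}{\int\psi_l\,d\nu_i}\Big)\le\varepsilon.$$

*When all $\nu_i$ are equal, this is a mixture of iid distributions.*

*Proof.* Section 5 and Lemma 5 give polynomially many centers with $e^{R^2}\le(n/\varepsilon)^C$. Section 6.1 and Lemma 7 give polynomial-time access to their components. Parts 1 and 2 follow from (3) and (4).

The acceptance probability is inverse polynomial. We may therefore stop after polynomially many trials, and inverse-polynomial accuracy suffices in all features, masses and subroutines.

For Part 3, use Lemma 8 and Markov's inequality, drawing the $x^l$ by Part 1 at accuracy $\varepsilon/k$. Set $\psi_l=e^{u_n+\langle\theta_l,f\rangle}$, evaluated at the rounded state. Finally, divide $\varepsilon$ by a constant to absorb all errors. □

## 8 Limits of Lifting

We first show that at infinite rank no small mixture approximates the joint potential everywhere, even with signed weights.

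**Proposition 10.** *Let $W$ have infinite rank. Suppose $\sum_{l\le k}\prod_i\psi_{li}(x_i)$, with real-valued $\psi_{li}$, is within a factor of two of $\exp\sum_{i<j}W(x_i,x_j)$ on all of $\Omega^n$. Then $k=n^{\omega(1)}$.*

*Proof.* For arbitrarily large $r$, there is a nonsingular matrix $A=[K(y_a,y_b)]_{a,b\le r}$. Constants in this proof may depend on $A$. Let $\alpha,\beta\in\{1,\dots,q\}^r$.

In the first half of the population, put $q^2\alpha_a$ individuals at $y_a$. In the second half, put $cq^3+\lfloor q^2(A^{-1}\beta)_a\rfloor$ individuals there, where the integer $c$ makes these counts nonnegative. Put everyone else at $o$. This is possible with $q=\Theta(n^{1/3})$.

Up to terms depending on $\alpha$ alone or $\beta$ alone, the exponent is $q^4\alpha\cdot\beta+O(q^3)$. After scaling rows and columns, the values of the approximation form a matrix with entries

$$\exp\big(-\tfrac12q^4\|\alpha-\beta\|^2+O(q^3)\big).$$

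For large $q$ it is strictly diagonally dominant, so it has rank $q^r$. Each product contributes rank at most one. Hence $k=\Omega(n^{r/3})$. □

The randomized Exponential Time Hypothesis (ETH) excludes randomized $2^{o(k)}$-time algorithms for MAX-CUT on $k$ vertices, by sparsification and the standard reductions [10]. It also excludes quasi-polynomial time at maximum degree three, where the problem remains NP-hard [11].

**Theorem 11.** *Under randomized ETH, $Z$ cannot be approximated within a factor of two in polynomial time for (a) some attractive $C^\infty$ model on $[0,1]$, and (b) some analytic pairwise model. This holds even when each $\nu_i$ is uniform on at most two points.*

*Proof.* Let OPT be the maximum cut of a graph on $k$ vertices. If the Gram matrix of $v_1,\dots,v_k$ is the graph Laplacian, then

$$\max_{z\in[-1,1]^k}\Big\|\sum_jz_jv_j\Big\|^2=4\,\mathrm{OPT},$$

and the maximum is attained at a sign vector. Both constructions have $W=\langle f,f\rangle-\langle g,g\rangle$ with $f,g$ bounded. For two-point observations, (1) then gives

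$$\log Z=\max_x\tfrac12\big(\|S\|^2-\|U\|^2\big)+O(n),$$

where $x$ ranges over the allowed configurations.

(a) For each power of two $k\ge2$, consider the vectors $v\in\{0,\pm1\}^{2k}$ with at most three nonzero entries. Assign to them disjoint smooth bumps $\chi_{k,v}$ in $(1/k,2/k)$, of height one and width $\Theta(k^{-4})$. Put

$$a_k=k^{-\log_2k},\qquad f=\sum_{k,v}a_k\chi_{k,v}\,v,\qquad g=0.$$

Every derivative of $f$ tends to zero at the origin, so $W$ is $C^\infty$.

Given a graph of maximum degree three, pad $k$ to a power of two and let $v_j$ be its signed incidence vectors. For each vertex, restrict $N=\lceil k^2/a_k^2\rceil$ individuals to the peaks where $f=\pm a_kv_j$. Then

$$\log Z=N^2a_k^2\big(2\,\mathrm{OPT}+O(1/k)\big).$$

An approximation of $Z$ determines OPT, and $n=kN$ is quasi-polynomial in $k$.

(b) Let $\varphi$ be a feature map of the analytic kernel $\sum_{\xi\in\mathbb Z^3}2^{-\|\xi\|_1}\cos2\pi\xi\cdot(y-y')$. On the grid $q^{-1}\{0,\dots,q-1\}^3$, the discrete Fourier transform shows that its Gram matrix has all eigenvalues at least $8^{-q}$.

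A state consists of $s_0,s_1,s_2\in[-1,1]$ and $y_0,y_1,y_2\in[0,1]^3$. Set

$$f=s_0\varphi(y_0),\qquad g=s_1\varphi(y_1)+s_2\varphi(y_2).$$

Given a graph, put $q=\lceil k^{2/3}\rceil$ and choose distinct grid points $y_{jl}$ for $j,l\in\mathbb Z_k$. By the eigenvalue bound, we can compute vectors $v_j=\sum_lc_{jl}\varphi(y_{0l})$ with rational $|c_{jl}|\le2^{O(q)}$ whose Gram matrix is entrywise within $k^{-3}$ of the Laplacian.

For each $(j,l)$, restrict a block of $N$ individuals to two states with

$$(f,g)=\pm\big(a\,c_{jl}\varphi(y_{0l}),\ \varphi(y_{jl})-\varphi(y_{j,l+1})\big),$$

where $a>0$ is chosen below. Let $z_{jl}$ be the mean sign of the block, and put $\delta=\max_{j,l}|z_{jl}-z_{j,l-1}|$. Comparing each $z_{jl}$ with $z_{j0}$ gives, for some $B=2^{O(q)}$,

$$\|S\|^2\le N^2a^2\big(4\,\mathrm{OPT}+O(1/k)+B\delta\big),\qquad \|U\|^2\ge N^28^{-q}\delta^2.$$

Choose $a=2^{-O(q)}$ with $a|c_{jl}|\le1$ and $a^2B^28^q\le1/k$. Then $a^2B\delta-8^{-q}\delta^2\le a^2/k$. Setting all signs according to an optimal cut gives $U=0$ and a matching lower bound. With $N=\lceil k^3/a^2\rceil$, we obtain

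$$\log Z=N^2a^2\big(2\,\mathrm{OPT}+O(1/k)\big).$$

Since $n=k^2N=2^{O(k^{2/3})}$, a polynomial-time approximation contradicts randomized ETH. □

## 9 Related Work

Choi and Amir [4] introduced the mixture approach to RHMs. They fit mixtures by EM and bound the error through finite extendibility [12]. For analytic attractive pairwise models, Theorem 9 bounds the number of components, the time to find them and the error of the full posterior. Chen et al. [13] optimize lifted mixtures for more general hybrid models, using entropy approximations and local optimization.

Bui et al. [14] and Flach [15] handle distinct unary evidence exactly for discrete states. The dynamic program in Section 6.1 is of this kind. Truncating an analytic potential in dimension $d$ leaves $O(\log^dn)$ features, so applying that program directly costs $\exp O(\log^{d+1}n)$ at constant accuracy.

The closest algorithmic work is that of Koehler, Lee and Risteski [16] on approximately low-rank Ising models. Their running time is $(n\|J\|)^{O(d_++1)}$ times an exponential in the total size of the negative eigenvalues, where $d_+$ counts the large positive eigenvalues. Our grid for finite $p$ and the centering tilt in Lemma 4 follow their approach. Koehler, Lee and Vuong [17] also discretize the Hubbard–Stratonovich mixture over the large eigendirections. In our models, the number of such directions grows with $n$. The decompositions of Eldan and Gross [18] and Austin [19] apply more broadly, but measure closeness to products in transportation distance.

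For repulsive interactions, Anari, Koehler and Vuong [20] treat a negative outlier in the all-ones direction. Mikulincer and Sohn [21] treat a general delocalized outlier of size at most $n^{1-\delta}$. Both allow an additional weak interaction and obtain near-linear mixing. Lemma 7 gives only polynomial mixing, but allows infinite rank and eigenvalues of order $n$.

Several tools are borrowed. The use of Noetherianity in Lemma 2 is inspired by Bautin ideals [22]. The rounding in Lemma 3 resembles efficient necklace splitting [23]. The maximal determinant in Lemma 4 is the barycentric spanner construction [24]. To our knowledge, the comparison in Lemma 4, the search built on it and the uniform bound in Lemma 6 are new.

## 10 Conclusions

Approximate lifted inference does not require finitely many sufficient statistics. For analytic pairwise models on bounded ranges, one finite index suffices, at any fixed interaction strength and under arbitrary individual observations. Whenever such a model has a de Finetti form at every size, its posteriors have accurate mixtures of polynomial size.

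The degree of the polynomial may be large, and Lemma 2 gives no explicit bound on it. We have not treated unbounded ranges or parfactors on three or more individuals. Theorem 11 exhibits one hard analytic model with both indices infinite, but does not classify such models. In particular, infinite-rank analytic potentials acting only between two populations remain open.
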